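\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\rankp}{\operatorname{rank}_{+}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Identifiability of Nonnegative Tensor Decompositions via Weighted Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Yuan certify minimality and uniqueness of a nonnegative tensor
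decomposition by adding a scattering term to the Lovitz--Petrov dimension budget
of every subset of components. That term depends on exact zeros, and it is at most
the order $d$ unless it is infinite. We strengthen their theorem in three ways.
No budget is needed on a subset whose scattering term is positive. No budget is
needed on a subset whose components can be recognized, with small error
probability, after one index of a random cell is erased or overwritten. Finally,
uniqueness improves to Lipschitz stability. The key result is an approximate
splitting inequality for a weighted bridge graph. For $n\times\cdots\times n$
tensors of order $d\ge3$ with strictly positive factors, the Wang--Yuan criterion
stops at $O(n)$ terms, or $O(n^{\lfloor d/2\rfloor})$ after reshaping. The new
criterion reaches the optimal order $n^{d-1}$, with a tolerance independent of
$n$. In infinitely many formats it attains the parameter count exactly.
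\end{abstract}

\section{Introduction}

A nonnegative tensor of total mass one is the joint law of several discrete
variables, and a decomposition into nonnegative rank-one terms is a latent class
model for that law. The classes can be interpreted only when the tensor
determines them \citep{AMR}. One therefore wants conditions, checkable on a given
decomposition, that exclude every other decomposition of the same or smaller
length.

For real decompositions, the classical condition is due to \citet{Kruskal}, with
extensions by \citet{DL} and \citet{LP}. \citet{BCV} proved a robust form of
Kruskal's theorem, and \citet{Sivan} gave a polynomial-time decomposition
algorithm under the Lovitz--Petrov condition. On $n\times n\times n$ tensors that
condition allows at most $3n/2$ terms. Generic uniqueness holds for a quadratic
number of terms \citep{CO}, but this does not certify any specified decomposition.

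\citet{WY} brought nonnegativity into the Lovitz--Petrov argument. To the
dimension budget $\beta(S)$ of a set $S$ of components they add a scattering term
$\tau(S)$. They prove minimality if $\beta(S)+\tau(S)\ge2|S|-2$ whenever
$|S|\ge2$, and uniqueness if the same holds with $2|S|-1$. In later work they
decide both properties for arbitrary rational factors, in time $G(R)L^{O(R^2)}$
for $R$ terms and input length $L$, where $G$ is a computable function
\citep{WY2}. The sufficient criterion has two limitations. A finite value of
$\tau(S)$ never exceeds the order of the tensor. Moreover, $\tau$ vanishes when
the factors are strictly positive, so an arbitrarily small perturbation removes
the entire gain from nonnegativity.

This paper removes both limitations. The term $\tau(S)$ detects disconnection of a
\emph{bridge graph}, in which two components are adjacent when some fiber meets
both of their supports. We weight the bridges by the mass that they carry and show
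that a light cut forces every competing decomposition to split approximately. A
second argument turns the approximate splitting into an exact one. The resulting
criterion asks for the Lovitz--Petrov inequality only on sets with $\tau(S)=0$,
and among these only on sets for which certain explicit error probabilities are
large. It certifies $n\times n\times n$ decompositions with strictly positive
factors and a quadratic number of terms, by a test that runs in polynomial time.

Several ingredients have precedents. \citet{MM} bound the number of components in
a mixture of product distributions by counting strong modes, which gives
minimality without zeros. \citet{KLV} derive a higher-order spectral gap for a
mixture from Poincar\'e inequalities for its components, and
Section~\ref{sec:bridges} uses the same passage from components to mixtures. The
dominance argument in Section~\ref{sec:gluing} and the ordering argument in
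Section~\ref{sec:examples} adapt the $\ell_1$ analysis of expander matrices by
\citet{BGIKS}. Lemma~\ref{lem:transform} is a known step in the proofs of linear
Kneser theorems \citep{HLX,MZ,BL}.

Section~\ref{sec:main} states the criterion and its range.
Section~\ref{sec:bridges} proves the approximate splitting inequality, and
Section~\ref{sec:gluing} uses it to glue weakly coupled blocks.
Section~\ref{sec:core} treats sets with positive scattering.
Section~\ref{sec:proof} proves the criterion, and Section~\ref{sec:examples} gives
deterministic and random examples.

\section{Problem Setup and Main Criterion}\label{sec:main}

Let $d\ge2$, and call the elements of $\Omega=[n_1]\times\cdots\times[n_d]$
\emph{cells}. For a tensor or vector $X$, let $\|X\|$ be the sum of the absolute
values of its entries, and put $X(A)=\sum_{x\in A}X(x)$. Let $\PP$ be the closed
set of nonnegative tensors of rank at most one. A nonzero member of $\PP$ is its
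mass times the product of its normalized marginals. We study a decomposition
\begin{equation}\label{eq:dec}
\T=\sum_{r=1}^RP_r,\qquad P_r=w_r\,a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},
\end{equation}
where $w_r>0$ and every $a_r^{(j)}$ is a probability vector. For $S\subseteq[R]$
write $\T_S=\sum_{r\in S}P_r$.

\begin{definition}[Minimality and stability]
A nonempty set $S$ is \emph{minimal} if the nonnegative rank $\rankp(\T_S)$ equals
$|S|$. It is \emph{$K$-stable}, where $K\ge1$, if every family $(Q_r)_{r\in S}$ in
$\PP$ satisfies
\begin{equation}\label{eq:stable}
\min_\sigma\sum_{r\in S}\|Q_{\sigma(r)}-P_r\|\le K\eta,
\qquad \eta=\Bigl\|\sum_{r\in S}Q_r-\T_S\Bigr\|,
\end{equation}
where $\sigma$ runs over permutations of $S$. It is \emph{stable} if it is
$K$-stable for some finite $K$.
\end{definition}

Singletons are $1$-stable. Since zero terms are allowed, the case $\eta=0$ shows
that stability implies both minimality and uniqueness. The left side of
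\eqref{eq:stable} is at most $2\|\T_S\|+\eta$, so to prove stability it suffices to
consider sufficiently small $\eta$.

Put $d_j(S)=\dim\spann\{a_r^{(j)}:r\in S\}$ and $\beta(S)=\sum_j(d_j(S)-1)$. The
hypotheses of \citet[Theorem~1]{WY} are that, for every $S$ with $|S|\ge2$,
\[
\text{(M)}\quad\beta(S)+\tau(S)\ge2|S|-2,
\qquad\qquad
\text{(U)}\quad\beta(S)+\tau(S)\ge2|S|-1.
\]
Our criterion uses only whether $\tau(S)=0$. Section~\ref{sec:core} recalls the
finite test for this.

A \emph{mode-$j$ fiber} is a set of cells obtained by fixing all indices except the
$j$th. Sums over fibers $F$ run over all $d$ modes unless stated otherwise, and
$0/0=0$. Let $\pi_{r,j,i}$ be the probability tensor obtained from $P_r/w_r$ by
replacing its $j$th factor with the coordinate vector $e_i$.

\begin{definition}[Erasure and substitution errors]
For nonempty $S\subseteq[R]$, put
\begin{align*}
\lambda(S)&=\max_{r\in S}\ \frac1{w_r}\sum_F
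\frac{P_r(F)\,\T_{S\setminus\{r\}}(F)}{\T_S(F)},\\
\chi(S)&=\min_\omega\ \max_{r\in S,\ j\in[d],\ i\in[n_j]}\
\sum_{x\in\supp\T_S}\pi_{r,j,i}(x)\bigl(1-\omega_r(x)\bigr).
\end{align*}
The minimum is over \emph{decoders}, that is, families of functions
$\omega_r:\Omega\to[0,1]$ with $\sum_{r\in S}\omega_r\le1$.
\end{definition}

To interpret these numbers, draw a cell from component $r$. Erase one index and
guess the component by sampling from the posterior distribution. Then $\lambda(S)$
is the error probability, summed over the erased mode, for the worst $r$. If one
index is instead overwritten, $\chi(S)$ is the best worst-case probability that the
new cell lies in the support and is not attributed to $r$. The first number is an
explicit sum. The second is the value of a linear program of size polynomial in
$d$, $|S|$ and $|\Omega|$.

Our two conditions concern the sets $S\subseteq[R]$ with $|S|\ge2$:
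\begin{align}
\beta(S)&\ge2|S|-2&&\text{whenever }\tau(S)=0\text{ and }\lambda(S)\ge\tfrac12,
\tag{M$^*$}\label{eq:M}\\
\beta(S)&\ge2|S|-1&&\text{whenever }\tau(S)=0\text{ and }
2\lambda(S)+\chi(S)\ge\tfrac1{4d}.
\tag{U$^*$}\label{eq:U}
\end{align}
Clearly (M) implies \eqref{eq:M}, (U) implies \eqref{eq:U}, and \eqref{eq:U}
implies \eqref{eq:M}.

\begin{theorem}[Weighted bridge criterion]\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item Under \eqref{eq:M}, $\rankp(\T)=R$.
\item Under \eqref{eq:U}, the set $[R]$ is stable. In particular, \eqref{eq:dec} is
the only nonnegative decomposition of $\T$ with at most $R$ terms, up to order.
\item Condition \eqref{eq:U} follows from the single inequality
\begin{equation}\label{eq:single}
\gamma:=\frac1{4d}-2\lambda([R])-\chi([R])>0.
\end{equation}
In that case \eqref{eq:stable} holds for $S=[R]$ with $K=2d$ whenever
$\eta\le\gamma\min_rw_r/(2d+1)$.
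\end{enumerate}
\end{theorem}

To measure the gain, take $n_1=\cdots=n_d=n$ and fix
\[
\eps=\frac1{64d^3}.
\]
A \emph{box system} is a family of sets $C_r^{(j)}\subseteq[n]$, $r\in[R]$,
$j\in[d]$, of a common size $k\ge1$. Let $\bar a_r^{(j)}$ be the uniform
distribution on $C_r^{(j)}$. Call \eqref{eq:dec} a \emph{perturbation} of the
system if, for all $r,j,i$,
\begin{equation}\label{eq:pert}
1\le w_r\le2,\qquad
\bigl|a_r^{(j)}(i)-\bar a_r^{(j)}(i)\bigr|\le\eps\Bigl(\bar a_r^{(j)}(i)+\frac1n\Bigr).
\end{equation}
The perturbations include an open set of decompositions with strictly positive
factors. The mass allowed outside $C_r^{(j)}$ does not shrink as $n$ grows.

\begin{theorem}[Range of the criterion]\label{thm:range}
Let $d\ge3$.
\begin{enumerate}[(i)]
\item There is $c_d>0$ such that, for every sufficiently large $n$, some box system
has $R\ge c_dn^{d-1}$ and all its perturbations satisfy \eqref{eq:single}.
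\item If $n$ is a prime power and $d=(n^m-1)/(n-1)$ for an integer $m\ge2$, there
is such a system with $R=n^d/(d(n-1)+1)$.
\item For strictly positive factors, stability forces $R\le n^d/(d(n-1)+1)$.
Condition \textup{(M)} forces $R\le d(n-1)/2+1$, and its reshaped version
\citep[Corollary~1]{WY} forces $R\le(d-1)n^{\lfloor d/2\rfloor}$.
\end{enumerate}
\end{theorem}

The table compares the numbers of terms for strictly positive factors and fixed
$d$.
\begin{center}
\begin{tabular}{lll}
\toprule
Criterion & Order $3$ & Order $d$\\
\midrule
Lovitz--Petrov, Wang--Yuan & $O(n)$ & $O(n)$\\
The same, after reshaping & $O(n)$ & $O(n^{\lfloor d/2\rfloor})$\\
Theorem~\ref{thm:main} & $\Theta(n^2)$ & $\Theta(n^{d-1})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Weighted Bridges and the Splitting Mechanism}\label{sec:bridges}

This section shows that a nonnegative rank-one tensor cannot be divided into two
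heavy parts that rarely share a fiber. It follows that the terms of any competing
decomposition nearly respect every light cut.

For $a,b\ge0$, put
\[
\psi(a,b)=\frac{ab}{a+b}=\min_{0\le t\le1}\bigl(a(1-t)^2+bt^2\bigr).
\]
The second expression shows that $\psi$ is superadditive, and that it is
nondecreasing and $1$-Lipschitz in each argument. Also
$\frac12\min(a,b)\le\psi(a,b)\le\min(a,b)$.

\begin{definition}[Bridge weight]
The \emph{bridge weight} between nonnegative tensors $X$ and $Y$ is
$\br(X,Y)=\sum_F\psi\bigl(X(F),Y(F)\bigr)$.
\end{definition}

Thus $\br(X,Y)=0$ exactly when no fiber meets both supports, and
$\lambda(S)=\max_r\br(P_r,\T_{S\setminus\{r\}})/w_r$. The bridge weight is
superadditive and monotone. Since each cell lies on $d$ fibers,
\begin{equation}\label{eq:lip}
\br(X',Y')\le\br(X,Y)+d\bigl(\|X'-X\|+\|Y'-Y\|\bigr).
\end{equation}

\begin{lemma}[Cuts of a product tensor]\label{lem:cut}
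If $X,Y\ge0$ and $X+Y\in\PP$, then $\psi(\|X\|,\|Y\|)\le\br(X,Y)$.
\end{lemma}

\begin{proof}
By homogeneity, assume that $Q=X+Y$ has mass one. Take expectations under $Q$, so
that the $d$ indices are independent. Let $f=X/Q$, and let $f_j$ be its conditional
expectation given all indices but the $j$th. On a mode-$j$ fiber $F$ we have
$f_j=X(F)/Q(F)$. Hence
\[
\br(X,Y)=\sum_j\E f_j(1-f_j)=d\,\E f(1-f)+\sum_j\E(f-f_j)^2.
\]
On the other hand,
\[
\psi(\|X\|,\|Y\|)=(\E f)(1-\E f)=\E f(1-f)+\operatorname{Var}f.
\]
The Efron--Stein inequality \citep{ES,Steele} states that
$\operatorname{Var}f\le\sum_j\E(f-f_j)^2$ for every function of independent
variables. Since $0\le f\le1$, the result follows.
\end{proof}

\begin{theorem}[Approximate splitting inequality]\label{thm:split}
Suppose that $X=\sum_{i=1}^mX_i=\sum_{s\in J}Q_s$, where $X_i\ge0$ and
$Q_s\in\PP$. There are pairwise disjoint sets $J_1,\dots,J_m\subseteq J$ such that
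\[
\Bigl\|X_i-\sum_{s\in J_i}Q_s\Bigr\|\le2\br(X_i,X-X_i)\qquad\text{for every }i.
\]
\end{theorem}

\begin{proof}
With entrywise operations, put $Q_{is}=Q_sX_i/X$. Then $\sum_iQ_{is}=Q_s$ and
$\sum_sQ_{is}=X_i$. The sets $J_i=\{s:\|Q_{is}\|>\|Q_s\|/2\}$ are disjoint, and
\[
X_i-\sum_{s\in J_i}Q_s=\sum_{s\notin J_i}Q_{is}-\sum_{s\in J_i}(Q_s-Q_{is}).
\]
By Lemma~\ref{lem:cut} and superadditivity, the norm of this tensor is at most
\[
\sum_s\min\bigl(\|Q_{is}\|,\|Q_s-Q_{is}\|\bigr)
\le2\sum_s\br(Q_{is},Q_s-Q_{is})\le2\br(X_i,X-X_i).\qedhere
\]
\end{proof}

When the bridge weights vanish, this is the rectangular splitting of
\citet[Lemma~7]{WY} in the ordinary coordinates. In general, the error for one part
depends only on its own cut. It does not grow with the number of parts or of
competing terms.

\section{Gluing Weakly Coupled Blocks}\label{sec:gluing}

We now pass from approximate to exact conclusions. The main observation is that the
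difference of two nearby product tensors is concentrated on cells reached by one
substitution.

\begin{lemma}[Localization of differences]\label{lem:diff}
Fix $r$, and let $g:\Omega\to[0,1]$ satisfy $\langle g,\pi_{r,j,i}\rangle\le\chi$
for all $j,i$. If $Q\in\PP$ and $\|Q-P_r\|\le\theta w_r$ with $\theta<1$, then
\[
\langle g,|Q-P_r|\rangle\le(2d-1)(\chi+\theta)\|Q-P_r\|.
\]
\end{lemma}

\begin{proof}
Since $\theta<1$, $Q$ is nonzero. Write $P_r=w\pi$ and $Q=v\rho$, where
$\pi=\bigotimes a_j$ and $\rho=\bigotimes b_j$ are products of probability vectors.
Put $D=Q-P_r$. From $|v-w|\le\|D\|$ and $w(\rho-\pi)=D-(v-w)\rho$ we get
$w\|\rho-\pi\|\le2\|D\|\le2\theta w$. Telescoping gives
\[
D=\sum_{j=1}^da_{<j}\otimes u_j\otimes b_{>j},\qquad
u_1=vb_1-wa_1,\quad u_j=w(b_j-a_j)\quad(j\ge2),
\]
where $a_{<j}$ and $b_{>j}$ are the products over the indicated modes. Taking
marginals does not increase the norm. Therefore $\|u_1\|\le\|D\|$,
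$\|u_j\|\le2\|D\|$ for $j\ge2$, and $\|b_{>j}-a_{>j}\|\le2\theta$.

The probability tensors $a_{<j}\otimes e_i\otimes b_{>j}$ and $\pi_{r,j,i}$ are thus
at total variation distance at most $\theta$. The first has inner product at most
$\chi+\theta$ with $g$. Multiply by $|u_j(i)|$ and sum over $i$ and $j$.
\end{proof}

Let $\mathcal I$ be a partition of $S$. For a block $I\in\mathcal I$, put
\[
c_I=\br(\T_I,\T_{S\setminus I}),\qquad w_I=\min_{r\in I}w_r.
\]
Let $\mu_I$ be the distance from $\T_I$ to the set of sums of $|I|-1$ members of
$\PP$. This set is closed, because nonnegative summands are bounded by their sum
\citep{LC}. Hence $\mu_I>0$ exactly when $I$ is minimal. Given functions
$\omega_I:\Omega\to[0,1]$ with $\sum_I\omega_I\le1$, put
\[
g_I=(1-\omega_I)\mathbf 1_{\supp\T_S},\qquad
\chi_I=\max_{r\in I,\,j,\,i}\langle g_I,\pi_{r,j,i}\rangle.
\]

\begin{theorem}[Gluing]\label{thm:glue}
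\leavevmode
\begin{enumerate}[(i)]
\item If $2c_I<\mu_I$ for every block, then $S$ is minimal.
\item Suppose that every block $I$ is $K_I$-stable and that, for some $\eta_0>0$,
\begin{equation}\label{eq:glue}
K_I(\chi_I+\theta_I)\le\frac1{4d},\qquad\text{where }
\theta_I=\frac{K_I\bigl(2c_I+(2d+1)\eta_0\bigr)}{w_I}.
\end{equation}
Then \eqref{eq:stable} holds with $K=2d\max_IK_I$ whenever $\eta\le\eta_0$. In
particular, $S$ is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Apply Theorem~\ref{thm:split} to the parts $\T_I$ and any
nonnegative decomposition of $\T_S$. Since $2c_I<\mu_I$, each $J_I$ has at least
$|I|$ elements. These sets are disjoint.

\medskip
\emph{Part (ii), Step 1: Matching the terms.}
Let $X=\sum_{r\in S}Q_r$ and $\eta=\|X-\T_S\|\le\eta_0$. Define $X_I=X\T_I/\T_S$ on
$\supp\T_S$, and $X_I=X/|\mathcal I|$ elsewhere. Then $\sum_IX_I=X$ and
$\sum_I\|X_I-\T_I\|=\eta$. By \eqref{eq:lip}, $\br(X_I,X-X_I)\le c_I+d\eta$.
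Theorem~\ref{thm:split} gives disjoint sets $J_I\subseteq S$ such that
\[
D_I=\sum_{s\in J_I}Q_s-\T_I\qquad\text{satisfies}\qquad
\|D_I\|\le2c_I+(2d+1)\eta\le\frac{\theta_Iw_I}{K_I}.
\]
If $|J_I|<|I|$, pad $(Q_s)_{s\in J_I}$ with zeros. Stability of $I$ then gives
$w_I\le K_I\|D_I\|\le\theta_Iw_I$, which is impossible because $\theta_I<1$. So
$|J_I|\ge|I|$ for every block, and counting gives equality throughout. After
relabeling, $J_I=I$ and
\begin{equation}\label{eq:matched}
\sum_{r\in I}\|Q_r-P_r\|\le K_I\|D_I\|\le\theta_Iw_I.
\end{equation}

\emph{Step 2: Localizing each discrepancy.}
Lemma~\ref{lem:diff}, \eqref{eq:matched} and \eqref{eq:glue} give
\begin{equation}\label{eq:leak}
\langle g_I,|D_I|\rangle\le(2d-1)(\chi_I+\theta_I)\sum_{r\in I}\|Q_r-P_r\|
\le\frac{2d-1}{4d}\|D_I\|.
\end{equation}

\emph{Step 3: Bounding the cancellation.}
Put $D=\sum_ID_I=X-\T_S$ and $Z=\sum_I|D_I|$. We claim that, entrywise,
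\[
|D|\ge Z-2\sum_Ig_I|D_I|.
\]
Outside $\supp\T_S$ every $D_I$ is nonnegative, so $|D|=Z$. On the support, average
the inequalities $|D|\ge2|D_I|-Z$ and $|D|\ge-Z$ with the respective weights
$\omega_I$ and $1-\sum_I\omega_I$. This proves the claim. Summing over cells and
using \eqref{eq:leak} gives $\eta\ge\frac1{2d}\sum_I\|D_I\|$. Now apply
\eqref{eq:matched}.
\end{proof}

\begin{corollary}[Singleton blocks]\label{cor:single}
If $\lambda(S)<1/2$, then $S$ is minimal. If
$\gamma_S=\frac1{4d}-2\lambda(S)-\chi(S)>0$, then $S$ is stable, and
\eqref{eq:stable} holds with $K=2d$ for $\eta\le\gamma_S\min_{r\in S}w_r/(2d+1)$.
\end{corollary}

\begin{proof}
For $I=\{r\}$ we have $\mu_I=w_r$, $K_I=1$ and $c_I\le\lambda(S)w_r$. Apply
Theorem~\ref{thm:glue} with a decoder attaining $\chi(S)$.
\end{proof}

\section{Sets with Positive Scattering}\label{sec:core}

We next show that every positive value of $\tau(S)$ is as useful as $+\infty$. We
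restrict to a subtensor on which some cut has weight zero, apply the gluing theorem
there, and lift the conclusion.

\subsection{The Facet Core}

Fix $S$ with $|S|\ge2$. In mode $j$, the rows $(a_r^{(j)}(i))_{r\in S}$,
$i\in[n_j]$, generate a pointed cone. Choose a set $E_j\subseteq[n_j]$ consisting of
one row index for each extreme ray. Let $M_j$ be the restriction to the coordinates
in $E_j$. Let $\Gamma_0(S)$ be the graph on $S$ in which $r$ and $t$ are adjacent
when $M_ja_r^{(j)}$ and $M_ja_t^{(j)}$ have disjoint supports for at most one $j$.
By \citet[Proposition~2 and Theorem~3(ii)]{WY},
\[
\tau(S)=0\quad\Longleftrightarrow\quad\Gamma_0(S)\text{ is connected}.
\]

Every row is a nonnegative combination of the chosen rows. Hence there is a
nonnegative matrix $N_j$ with $M_jN_j=\mathrm{id}$ and
$N_jM_ja_r^{(j)}=a_r^{(j)}$ for $r\in S$. Put $M=\bigotimes M_j$ and
$N=\bigotimes N_j$. Both maps preserve nonnegativity and the property of having
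rank at most one. We call the family of nonzero tensors $(MP_r)_{r\in S}$ the
\emph{facet core} of $S$. Two indices are adjacent in $\Gamma_0(S)$ exactly when a
fiber meets the supports of both core terms.

Call $S$ \emph{fiber-independent} if, for each $j$, the tensors
$\bigotimes_{l\ne j}a_r^{(l)}$, $r\in S$, are linearly independent. We need this
property for lifting, and it follows from the criterion.

\subsection{Fiber Independence}

We use the splitting theorem of \citet[Theorem~4]{LP}. A finite family of nonzero
vectors \emph{splits} if it can be partitioned into two nonempty subfamilies whose
spans meet only in zero.

\begin{theorem}[Lovitz--Petrov]\label{thm:lp}
Consider a finite family of at least two nonzero product tensors of order at least
two, whose mode-$j$ factors span a space of dimension $r_j$. If its span has
dimension at most $\sum_j(r_j-1)$, then it splits.
\end{theorem}

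\begin{lemma}[Automatic independence]\label{lem:indep}
Under \eqref{eq:M}, the set $[R]$ is fiber-independent.
\end{lemma}

\begin{proof}
Fix $j$ and put $A_r=\bigotimes_{l\ne j}a_r^{(l)}$. Suppose that $S$ indexes an
inclusion-minimal dependent subfamily. Then $|S|\ge2$, and
$\sum_{r\in S}\alpha_rA_r=0$ with all $\alpha_r\ne0$. We show that $S$ violates
\eqref{eq:M}.

First, this subfamily spans a space of dimension $|S|-1$ and does not split. Hence
$\sum_{l\ne j}(d_l(S)-1)\le|S|-2$, directly if $d=2$ and by Theorem~\ref{thm:lp}
otherwise. Thus $\beta(S)\le2|S|-3$.

Second, let $I$ be a component of $\Gamma_0(S)$. For $r\in I$ and
$t\in S\setminus I$, the restricted factors have disjoint supports in two modes, and
so in some mode $l\ne j$. The restrictions of $A_r$ and $A_t$ to $\prod_{l\ne j}E_l$
therefore have disjoint supports. It follows that $\sum_{r\in I}\alpha_rA_r$
restricts to zero, and applying the maps $N_l$ shows that it is zero. So $I=S$ and
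$\tau(S)=0$.

Third, identify $A_r$ with the distribution $F\mapsto P_r(F)/w_r$ on mode-$j$
fibers. Summing over these fibers, define
$G_{rt}=\sum_FA_r(F)P_t(F)/\T_S(F)$ for $r,t\in S$. This matrix is row-stochastic,
$G_{rr}\ge1-\lambda(S)$, and $\alpha^\top G=0$. A strictly diagonally dominant
matrix is nonsingular, so $\lambda(S)\ge1/2$.
\end{proof}

\subsection{Lifting from the Core}

From now on, proper subsets are understood to be nonempty.

\begin{proposition}[Positive scattering suffices]\label{prop:core}
Let $|S|\ge2$ and $\tau(S)>0$.
\begin{enumerate}[(i)]
\item If all proper subsets of $S$ are minimal, so is $S$.
\item If all proper subsets of $S$ are stable and $S$ is fiber-independent, then
$S$ is stable.
\end{enumerate}
\end{proposition}

\begin{proof}
Partition the facet core by the components of $\Gamma_0(S)$. Each block $I$ is a
proper subset of $S$, and $c_I=0$ in the core.

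\emph{Part (i).} The map $N$ carries a decomposition of $M\T_I$ to one of $\T_I$.
So each core block is minimal, and Theorem~\ref{thm:glue}(i) gives
$|S|=\rankp(M\T_S)\le\rankp(\T_S)$.

\emph{Part (ii).} Suppose that $I$ is $K$-stable, and let $(Q_r)_{r\in I}$ be a
competing family in the format of the core. Since
$Q_s-MP_r=M(NQ_s-P_r)$, a suitable permutation gives
\[
\sum_{r\in I}\|Q_{\sigma(r)}-MP_r\|\le\sum_{r\in I}\|NQ_{\sigma(r)}-P_r\|
\le K\Bigl\|N\Bigl(\sum_{r\in I}Q_r-M\T_I\Bigr)\Bigr\|.
\]
Thus each core block is stable. Let $\omega_I$ be the indicator of $\supp M\T_I$.
These supports are disjoint. Overwriting one index of a cell in $\supp M\T_I$ gives
a cell on the same fiber, which lies in the support of no other block. Hence
$\chi_I=0$, and \eqref{eq:glue} holds for small $\eta_0$. The core is therefore
stable.

Now let $(Q_r)_{r\in S}$ be a family in the original format, with $\eta$
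sufficiently small. Implied constants below depend only on the prescribed terms.
After relabeling, $MQ_r=MP_r+O(\eta)$, and in particular $MQ_r\ne0$. Choose
nonnegative factors with
\[
P_r=u_r\bigotimes_jx_r^{(j)},\qquad Q_r=v_r\bigotimes_jy_r^{(j)},\qquad
\|M_jx_r^{(j)}\|=\|M_jy_r^{(j)}\|=1.
\]
Comparing masses and marginals in the core gives $v_r=u_r+O(\eta)$ and
$M_jy_r^{(j)}=M_jx_r^{(j)}+O(\eta)$. Also $\|v_ry_r^{(j)}\|\le\|Q_r\|=O(1)$. Fix
$j$, and apply $M_l$ to $\sum_r(Q_r-P_r)$ in every mode $l\ne j$. We obtain
\[
\sum_{r\in S}\bigl(v_ry_r^{(j)}-u_rx_r^{(j)}\bigr)\otimes
\bigotimes_{l\ne j}M_lx_r^{(l)}=O(\eta).
\]
The tensors $\bigotimes_{l\ne j}M_lx_r^{(l)}$ are linearly independent, because
their images under $\bigotimes_{l\ne j}N_l$ are. Hence
$y_r^{(j)}=x_r^{(j)}+O(\eta)$ for all $r$ and $j$, and $Q_r=P_r+O(\eta)$.
\end{proof}

\section{Proof of the Main Criterion}\label{sec:proof}

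It remains to treat sets with a large dimension budget. Minimality and uniqueness
follow here from the usual splitting argument. For stability we also need its
first-order analogue.

\subsection{Splitting of Tangent Relations}

For subspaces $A,B$ of an algebra, $AB$ denotes the span of their products.
Subalgebras contain $1$. We include a proof of the following known lemma
\citep{HLX,MZ,BL}.

\begin{lemma}[Linear $e$-transform]\label{lem:transform}
Let $A,B$ be subspaces of a finite-dimensional commutative real algebra. Suppose
that $1\in A$ and that $B$ contains a unit. There are a subalgebra $H$ and a
subspace $V$ with
\[
B\subseteq V\subseteq AB,\qquad HV=V,\qquad\dim V+\dim H\ge\dim A+\dim B.
\]
\end{lemma}

\begin{proof}
Use induction on $\dim A$. The units in $B$ form a nonempty open subset and hence
span $B$. If $Ae\subseteq B$ for all such units $e$, take $V=B$ and
$H=\{z:zB\subseteq B\}\supseteq A$. Otherwise choose a unit $e\in B$ with
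$Ae\not\subseteq B$, and put $A'=A\cap Be^{-1}$ and $B'=B+Ae$. Then
$1\in A'\subsetneq A$, $A'B'\subseteq AB$, and the sum of the dimensions is
unchanged. Apply the induction hypothesis to $A',B'$.
\end{proof}

\begin{lemma}[Tangent splitting]\label{lem:tangent}
Let $S$ be fiber-independent with $\beta(S)\ge2|S|-1$. Write
$P_r=\bigotimes_jx_r^{(j)}$ with nonnegative factors. For real vectors $u_r^{(j)}$,
let $\dot P_r$ be the derivative of $\bigotimes_j(x_r^{(j)}+tu_r^{(j)})$ at $t=0$.
If $\sum_{r\in S}\dot P_r=0$, then $\sum_{r\in I}\dot P_r=0$ for some proper subset
$I$ of $S$.
\end{lemma}

\begin{proof}
Work in the algebra $(\R[\zeta]/(\zeta^2))^S$, which has dimension $2|S|$. Let
$\varphi$ be the functional that sums the coefficients of $\zeta$. Define
\[
z_j(y)=\bigl(\langle y,x_r^{(j)}\rangle+\zeta\langle y,u_r^{(j)}\rangle\bigr)_{r\in S},
\qquad V_j=\{z_j(y):y\in\R^{n_j}\}.
\]
Then $\dim V_j\ge d_j(S)$, and the all-ones vector $y$ gives a unit in $V_j$. For
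$I\subseteq S$,
\begin{equation}\label{eq:phi}
\varphi\bigl(\mathbf 1_I\,z_1(y_1)\cdots z_d(y_d)\bigr)
=\Bigl\langle\sum_{r\in I}\dot P_r,\ y_1\otimes\cdots\otimes y_d\Bigr\rangle.
\end{equation}
So $\varphi$ vanishes on $V_1\cdots V_d$, and
$\dim(V_1\cdots V_d)\le2|S|-1\le\sum_j(\dim V_j-1)$. Consequently there is $j\ge2$
for which $B=V_1\cdots V_{j-1}$ satisfies
\[
\dim(V_jB)\le\dim V_j+\dim B-2.
\]
Put $W=\prod_{l\ne j}V_l$, and let $z\in V_j$ be any unit.
Lemma~\ref{lem:transform}, applied to $z^{-1}V_j$ and $B$, gives a subalgebra $H$
with $\dim H\ge2$ and $HzB\subseteq V_jB$. Hence $\varphi(HzW)=0$.

Suppose that $\zeta\nu\in H$ with $\nu\in\R^S$. Let $\bar z_r\ne0$ be the constant
terms of $z$. The equation $\varphi(\zeta\nu zW)=0$ says that
$\sum_r\nu_r\bar z_r\bigotimes_{l\ne j}x_r^{(l)}=0$, so $\nu=0$ by fiber
independence. Thus reduction modulo $\zeta$ embeds $H$ in $\R^S$. The image contains
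a nonconstant vector. By polynomial interpolation it contains the indicator of one
of its level sets $I$, a proper subset of $S$. The preimage of this indicator in $H$
is idempotent. Since $\R[\zeta]/(\zeta^2)$ has no idempotents except $0$ and $1$,
that preimage is $\mathbf 1_I$.

Every unit of $V_j$ therefore lies in one of the finitely many subspaces
$\{z\in V_j:\varphi(\mathbf 1_IzW)=0\}$ with $I$ proper. The units form a nonempty
open set, so one of these subspaces is all of $V_j$. For that $I$, \eqref{eq:phi}
gives the result.
\end{proof}

\subsection{Minimality and Stability}

\begin{proposition}[Sets with a large budget]\label{prop:budget}
Let $p=|S|\ge2$.
\begin{enumerate}[(i)]
\item If $\beta(S)\ge2p-2$ and all proper subsets of $S$ are minimal, so is $S$.
\item If $\beta(S)\ge2p-1$, all proper subsets of $S$ are stable, and $S$ is
fiber-independent, then $S$ is stable.
\end{enumerate}
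\end{proposition}

\begin{proof}
Let $\T_S=\sum_{s=1}^qQ_s$ with nonzero $Q_s\in\PP$ and $p+q-1\le\beta(S)$. The
family of all $P_r$, $r\in S$, and all $-Q_s$ sums to zero, so it splits by
Theorem~\ref{thm:lp}. Each part sums to zero and hence contains terms of both
signs. The $Q_s$ are thus divided into decompositions of $\T_I$ and
$\T_{S\setminus I}$ for a proper subset $I$. In case (i) this excludes $q<p$. In
case (ii) it shows that $\T_S$ has no other nonnegative decomposition with
$q\le p$.

Suppose in case (ii) that $S$ is not stable. There are families $(Q_{r,m})_{r\in S}$,
labeled optimally, with
\[
\delta_m:=\sum_r\|Q_{r,m}-P_r\|>m\eta_m,\qquad
\eta_m=\Bigl\|\sum_rQ_{r,m}-\T_S\Bigr\|.
\]
Since $\delta_m\le2\|\T_S\|+\eta_m$, we have $\eta_m\to0$, and the families are
bounded. Every limit point is a decomposition of $\T_S$, so uniqueness gives
$\delta_m\to0$.

Normalize all terms as in \eqref{eq:dec} and absorb the weights into the first
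factors. By taking marginals, the factors of $Q_{r,m}$ differ from those of $P_r$ by
$O(\delta_m)$. Pass to a subsequence on which these differences, divided by
$\delta_m$, converge. Then $Q_{r,m}-P_r=\delta_m\dot P_r+o(\delta_m)$, with
$\dot P_r$ as in Lemma~\ref{lem:tangent} and $\sum_{r\in S}\dot P_r=0$. That lemma
gives a proper subset $I$ such that the sums of $Q_{r,m}-P_r$ over $I$ and over
$S\setminus I$ are both $o(\delta_m)$. Stability of these two sets and optimality of
the labeling give $\delta_m=o(\delta_m)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} We show by induction on $|S|$ that every nonempty $S$ is minimal.
This is clear for singletons. For a larger set, \eqref{eq:M} gives $\tau(S)>0$, or
$\lambda(S)<1/2$, or $\beta(S)\ge2|S|-2$. Apply Proposition~\ref{prop:core},
Corollary~\ref{cor:single} or Proposition~\ref{prop:budget}, respectively.

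\emph{Part (ii).} Since \eqref{eq:U} implies \eqref{eq:M}, every $S$ is
fiber-independent by Lemma~\ref{lem:indep}. Repeat the induction using the
stability statements of the same three results.

\emph{Part (iii).} Monotonicity of the bridge weight gives
$\lambda(S)\le\lambda([R])$. Restricting a decoder gives $\chi(S)\le\chi([R])$. So
under \eqref{eq:single}, condition \eqref{eq:U} constrains no set. The explicit
bound is Corollary~\ref{cor:single}.
\end{proof}

\begin{remark}[Coupling certified blocks]
Every block satisfying \eqref{eq:U} now has a finite constant $K_I$, and
Theorem~\ref{thm:glue} can be applied again. A union of such blocks is stable
whenever $K_I(\chi_I+2K_Ic_I/w_I)<1/(4d)$ for each block. This threshold does not
depend on the number of blocks.
\end{remark}

\section{Examples}\label{sec:examples}

We first isolate the gain from Section~\ref{sec:core}. We then prove
Theorem~\ref{thm:range} and show that \eqref{eq:single} is typical for randomly
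placed concentrated factors. Throughout, $d\ge3$.

\subsection{Finite Scattering}

\begin{example}[A shared coordinate]
Let $n\ge3$. Index the terms by the $R=n^{d-1}$ tuples $r\in[n]^d$ whose sum is
divisible by $n$, and put $P_r=\bigotimes_j(e_{r_j}+e_{n+1})$. For every $S$, the
last row in each mode is the sum of the other rows. Up to scaling, the facet core
therefore consists of the coordinate tensors $\bigotimes_je_{r_j}$. Two tuples
differ in at least two places, so $\Gamma_0(S)$ has no edges, and \eqref{eq:U}
holds. All ordinary supports meet, so $\tau([R])\le d$ by
\citet[Theorem~3(iii)]{WY}. Hence $\beta([R])+\tau([R])\le dn<2R-2$, and even (M)
fails.
\end{example}

\subsection{Strictly Positive Factors of Optimal Length}

In a box system, the \emph{box} of $r$ is $\prod_jC_r^{(j)}$. The \emph{plate}
$(r,j,i)$ is the set of $k^{d-1}$ cells obtained by replacing $C_r^{(j)}$ with
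$\{i\}$ in this product. We call $r$ its \emph{owner} and $j$ its \emph{mode}. The
system is \emph{separated} if
\begin{enumerate}[(a)]
\item no fiber meets the boxes of two different terms, and
\item cells can be assigned to terms, each to at most one, so that at least a
fraction $1-1/(8d)$ of every plate is assigned to its owner.
\end{enumerate}

We will use the following bound twice. Suppose that $1\le w_r\le2$ and
$a_r^{(j)}(C_r^{(j)})\ge1-\eps$ for all $r,j$. Bound $\psi$ by its second argument on
fibers meeting the box of $r$, and by its first argument on the other fibers. This
gives
\begin{equation}\label{eq:lambdabox}
\lambda([R])\le\max_r\sum_{j=1}^d\Bigl((d-1)\eps+
2\sum_{t\ne r}\prod_{l\ne j}a_t^{(l)}\bigl(C_r^{(l)}\bigr)\Bigr).
\end{equation}

\begin{lemma}[Uniform tolerance]\label{lem:tolerance}
Every perturbation of a separated box system satisfies \eqref{eq:single}.
\end{lemma}

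\begin{proof}
Fix $r,j$, and put $o_{tl}=|C_t^{(l)}\cap C_r^{(l)}|/k$. By \eqref{eq:pert},
$a_t^{(l)}(C_r^{(l)})\le(1+\eps)o_{tl}+\eps k/n$. By (a), the sets
$\prod_{l\ne j}C_t^{(l)}$ are pairwise disjoint. For $U\subseteq[d]\setminus\{j\}$,
count their points whose $l$th index lies in $C_r^{(l)}$ for every $l\in U$. This
gives
\[
\sum_{t\ne r}\prod_{l\in U}o_{tl}\le(n/k)^{d-1-|U|},
\]
and the sum is zero when $|U|=d-1$. Expanding the product, we obtain
\[
\sum_{t\ne r}\prod_{l\ne j}a_t^{(l)}\bigl(C_r^{(l)}\bigr)
\le(1+2\eps)^{d-1}-(1+\eps)^{d-1}\le\tfrac32(d-1)\eps,
\]
where we used $(1+2\eps)^{d-2}\le3/2$. By \eqref{eq:lambdabox},
$\lambda([R])\le4d(d-1)\eps$.

Each factor is within total variation distance $\eps$ of its unperturbed value. So
$\pi_{r,j,i}$ is within $(d-1)\eps$ of the uniform distribution on its plate. The
assignment in (b) then gives $\chi([R])\le1/(8d)+(d-1)\eps$. Finally,
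$(8d+1)(d-1)\eps<8d^2\eps=1/(8d)$.
\end{proof}

\begin{proposition}[Large separated systems]\label{prop:boxes}
Let $k=16d^3$ and $R_0=\lfloor n^{d-1}/(8dk^{2d-2})\rfloor$. For all sufficiently
large $n$, there is a separated box system with at least $R_0/2$ terms.
\end{proposition}

\begin{proof}
Choose independent uniform $k$-subsets $C_r^{(j)}$ for $r\in[R_0]$ and $j\in[d]$.
For such a subset $C$, a fixed set $A$ and an integer $b\ge1$, a union bound gives
\begin{equation}\label{eq:hit}
\Pr\bigl(|C\cap A|\ge b\bigr)\le(k|A|/n)^b.
\end{equation}

\emph{Step 1: Removing shared fibers.}
Delete every term whose box shares a fiber with another box. A given term is deleted
with probability at most $R_0d(k^2/n)^{d-1}\le1/8$. With probability at least $3/4$,
at least $R_0/2$ terms survive. They satisfy (a).

\emph{Step 2: Counting chains.}
A \emph{chain} of length $L$ is a sequence of plates $(r_s,j_s,i_s)$, $0\le s\le L$,
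with distinct owners in $[R_0]$, such that consecutive plates intersect and have
different modes. Intersection requires
\[
i_{s+1}\in C_{r_s}^{(j_{s+1})},\qquad i_s\in C_{r_{s+1}}^{(j_s)},\qquad
C_{r_s}^{(h)}\cap C_{r_{s+1}}^{(h)}\ne\varnothing\quad(h\ne j_s,j_{s+1}).
\]
Given the sets of the owners of a chain, its expected number of extensions by one
plate is at most $R_0dk\,(k/n)(k^2/n)^{d-2}\le1/8$. There are at most $n^d$ plates.
So the expected number of chains of length $L$ is at most $n^d8^{-L}$. With
probability tending to one, there is no chain of length
$L_0=\lceil d\log_2n\rceil$.

Call a chain of length $L$ \emph{blocked} if, in some mode $h$, at least $2d$ points
of $C_{r_L}^{(h)}$ lie in $\bigcup_{s<L}C_{r_s}^{(h)}$. To bound the probability of a
blocked chain with $L\le L_0$, choose its first $L$ plates, its last owner and the
mode $h$. By \eqref{eq:hit}, that probability is at most
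\[
\sum_{L=1}^{L_0}n^d8^{-(L-1)}R_0d\Bigl(\frac{k^2L_0}n\Bigr)^{2d}
\le\frac{2(k^2L_0)^{2d}}n\longrightarrow0.
\]
Fix an outcome with at least $R_0/2$ survivors, no chain of length $L_0$, and no
blocked chain.

\emph{Step 3: Finding a plate with few collisions.}
Let $\mathcal F$ be any nonempty family of plates with surviving owners. We claim
that some plate in $\mathcal F$ has at most a fraction $1/(8d)$ of its cells in
plates of $\mathcal F$ with other owners.

Suppose not, and take a longest chain in $\mathcal F$. Let $(r,j,i)$ be its last
plate. By (a), plates with the same mode and different surviving owners are
disjoint. So for some $l\ne j$, more than $k^{d-1}/(8d^2)=2dk^{d-2}$ cells of
$(r,j,i)$ lie in mode-$l$ plates of $\mathcal F$ with other owners. Choose a mode
$h\ne j,l$. These cells have more than $2d$ distinct $h$th indices, all in
$C_r^{(h)}$. The chain is not blocked, so one of these cells $x$ has $x_h$ outside
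the mode-$h$ sets of all earlier owners. Take a mode-$l$ plate of $\mathcal F$
containing $x$, with owner $t\ne r$. Since $x_h\in C_t^{(h)}$, the owner $t$ does not
occur in the chain. This plate extends the chain, a contradiction.

\emph{Step 4: Assigning cells.}
Start with all plates of survivors and repeatedly remove a plate supplied by
Step~3. Assign each covered cell to the owner of the last removed plate that
contains it. A plate loses a cell only to a later plate with another owner, so (b)
holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Part (i).} Combine Proposition~\ref{prop:boxes} and
Lemma~\ref{lem:tolerance}.

\emph{Part (ii).} Take $k=1$, and let the boxes be the words of the $n$-ary Hamming
code of length $d$. It has minimum distance three and
$n^{d-m}=n^d/(d(n-1)+1)$ words. Each plate is a single cell within distance one of
its owner, and the balls of radius one are disjoint. The system is therefore
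separated, and Lemma~\ref{lem:tolerance} applies.

\emph{Part (iii).} Near strictly positive factors, the parameters in \eqref{eq:dec}
range over an open subset of an affine space of dimension $R(d(n-1)+1)$. The terms
of a stable decomposition are distinct, and the parameters of a nonzero term are
locally Lipschitz functions of it. So \eqref{eq:stable} makes the differential of
the map from parameters to tensors injective. This gives the first bound.

For strictly positive factors, $\Gamma_0(S)$ is complete and $\tau(S)=0$, also after
grouping modes. Condition (M) then gives $2R-2\le d(n-1)$. After grouping, a group
with the most modes contributes at most $R-1$ to the budget of $[R]$. Each other
group has at most $\lfloor d/2\rfloor$ modes. Hence
$2R-2\le R-1+(d-1)(n^{\lfloor d/2\rfloor}-1)$, which gives the last bound.
\end{proof}

\begin{remark}[The two errors]
The threshold $1/2$ in \eqref{eq:M} is sharp. Two terms of equal weight that agree
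in all modes but one, and have disjoint supports in that mode, have $\lambda=1/2$
and a sum of rank one. The error $\chi$ cannot be dropped from \eqref{eq:U}.
Positive perturbations of the $n^{d-1}$ coordinate tensors with index sum divisible
by $n\ge2$ have arbitrarily small $\lambda$, yet they exceed the parameter count.
Their minimality also follows from the strong modes of \citet{MM}.
\end{remark}

\subsection{Randomly Placed Factors}

The next result needs no design or deletion. The factors may have arbitrary
profiles, with or without zeros, subject to two concentration bounds.

\begin{proposition}[Random placement]
Put $L=(d+1)\eps^{-1}\log n$, and let $1\le k\le n/L$ and $R\le\eps(n/k)^{d-1}$. Fix
weights in $[1,2]$ and $Rd$ probability vectors in $\R^n$. Suppose that each vector
has entries at most $1/L$ and mass at least $1-\eps$ on some $k$ coordinates. Form
the factors by permuting the coordinates of each vector independently and
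uniformly. Then \eqref{eq:single} holds with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
Let $C_r^{(j)}$ be the permuted sets of $k$ coordinates, and put $\rho=k/n$. Assign
a cell to $r$ if it lies in a plate of $r$ and in no plate of another term. Let
$\nu_1,\dots,\nu_d$ be the factors of $\pi_{r,j,i}$. Its decoding error is at most
\[
(d-1)\eps+\sum_{l=1}^d\ \sum_{t\ne r}\ \prod_{h\ne l}\nu_h\bigl(C_t^{(h)}\bigr).
\]
Let $\Sigma$ be any of the sums over $t$ occurring here or in
\eqref{eq:lambdabox}. There are at most $Rd^2n+Rd\le n^d$ of them.

Condition on the permutations of term $r$. The summands of $\Sigma$ are then
independent, and each is a product of $d-1$ independent variables in $[0,1]$ with
mean $\rho$. Since $d\ge3$, one of these variables, $Z$, is a sum of $k$ entries
sampled without replacement from a probability vector bounded by $1/L$. The
expectation of a convex function of such a sum is at most its value for sampling
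with replacement \citep[Theorem~4]{Hoeffding}. As $L\rho\le1$,
\[
\E e^{LZ}\le\bigl(1+(e-1)L/n\bigr)^k\le e^{(e-1)L\rho}\le1+5L\rho.
\]
If $\xi$ is the product of the other variables, convexity gives
$e^{L\xi Z}\le1+\xi(e^{LZ}-1)$. Hence
$\E e^{L\Sigma}\le\exp(5LR\rho^{d-1})\le e^{5L\eps}$, and
$\Pr(\Sigma\ge6\eps)\le n^{-d-1}$.

With probability at least $1-1/n$, all these sums are below $6\eps$. Then
$\lambda([R])\le d(d+11)\eps$ and $\chi([R])\le7d\eps$. Finally,
$(2d^2+29d)\eps<16d^2\eps=1/(4d)$.
\end{proof}

\section{Conclusion}

The dimension budget is needed only on subsets that have zero scattering and whose
components are hard to recognize after one erasure or substitution. The resulting
criterion contains the Wang--Yuan criterion and also gives Lipschitz stability. For
strictly positive factors it raises the number of certified terms to the optimal
order $n^{d-1}$, and in the Hamming formats to the exact parameter count.

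Some questions remain. The constant $c_d$ obtained here is very small, and we have
not optimized the threshold $1/(4d)$. The test \eqref{eq:single} takes polynomial
time for fixed $d$, but the full condition \eqref{eq:U} still ranges over subsets,
and its stability constant is not explicit. We do not claim to contain the
compound-matrix conditions of \citet{DL} or the sufficiently scattered condition for
matrices \citep{HSS}. A common generalization would be of interest.

\begin{thebibliography}{99}

\bibitem[Allman et al.(2009)]{AMR}
E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent
structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.

\bibitem[Beck and Lecouvey(2015)]{BL}
V.~Beck and C.~Lecouvey. Additive combinatorics methods in associative algebras.
arXiv:1504.02287, 2015.

\bibitem[Berinde et al.(2008)]{BGIKS}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff and M.~J. Strauss. Combining
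geometry and combinatorics: a unified approach to sparse signal recovery.
\emph{Allerton Conference}, 2008.

\bibitem[Bhaskara et al.(2014)]{BCV}
A.~Bhaskara, M.~Charikar and A.~Vijayaraghavan. Uniqueness of tensor decompositions
with applications to polynomial identifiability. \emph{COLT}, 2014.

\bibitem[Chiantini and Ottaviani(2012)]{CO}
L.~Chiantini and G.~Ottaviani. On generic identifiability of 3-tensors of small
rank. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.

\bibitem[Domanov and De~Lathauwer(2013)]{DL}
I.~Domanov and L.~De~Lathauwer. On the uniqueness of the canonical polyadic
decomposition of third-order tensors, Part II. \emph{SIAM J. Matrix Anal. Appl.} 34,
2013.

\bibitem[Efron and Stein(1981)]{ES}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9,
1981.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
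\emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[Hou et al.(2002)]{HLX}
X.-D. Hou, K.~H. Leung and Q.~Xiang. A generalization of an addition theorem of
Kneser. \emph{J. Number Theory} 97, 2002.

\bibitem[Huang et al.(2014)]{HSS}
K.~Huang, N.~D. Sidiropoulos and A.~Swami. Non-negative matrix factorization
revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans.
Signal Process.} 62, 2014.

\bibitem[Koehler et al.(2024)]{KLV}
F.~Koehler, H.~Lee and T.-D. Vuong. Efficiently learning and sampling multimodal
distributions with data-based initialization. arXiv:2411.09117, 2024.

\bibitem[Kruskal(1977)]{Kruskal}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions,
with application to arithmetic complexity and statistics. \emph{Linear Algebra
Appl.} 18, 1977.

\bibitem[Lim and Comon(2009)]{LC}
L.-H. Lim and P.~Comon. Nonnegative approximations of nonnegative tensors.
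\emph{J. Chemometrics} 23, 2009.

\bibitem[Lovitz and Petrov(2023)]{LP}
B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor
decomposition. \emph{Forum Math. Sigma} 11, e27, 2023.

\bibitem[Mirandola and Z\'emor(2015)]{MZ}
D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound.
arXiv:1501.06419, 2015.

\bibitem[Mont\'ufar and Morton(2015)]{MM}
G.~F. Mont\'ufar and J.~Morton. When does a mixture of products contain a product of
mixtures? \emph{SIAM J. Discrete Math.} 29, 2015.

\bibitem[Sivan(2026)]{Sivan}
S.~Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the
Lovitz--Petrov generalization. arXiv:2609.13693, 2026.

\bibitem[Steele(1986)]{Steele}
J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann.
Statist.} 14, 1986.

\bibitem[Wang and Yuan(2026a)]{WY}
H.~Wang and M.~Yuan. Identifiability of nonnegative tensor decompositions via
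positive scattering. arXiv:2609.11606, 2026.

\bibitem[Wang and Yuan(2026b)]{WY2}
H.~Wang and M.~Yuan. Structure and exact certification of nonnegative tensor
decompositions. arXiv:2610.32787, 2026.

\end{thebibliography}

\end{document}
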